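# Breaking Ties Defeats Ranking Diversity on an Intransitive Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hevia Fajardo and Lehre showed that two coevolutionary algorithms solve the intransitive game BILINEAR efficiently by keeping opponents with diverse rankings. They asked whether this extends to games with many rankings. We show that both algorithms can fail with a constant number of rankings, on games that differ from BILINEAR only in how ties are broken.

For the archive-based algorithm with binary tournaments we find the exact limit. With ℓ opponents per tournament and a small constant mutation probability, it reaches the optimum of BILINEAR (with half-integral centre) under every tie-breaking with at most K rankings if K < 1/(1 − 2^(−1/ℓ)). Otherwise some such tie-breaking forces exponential time. For ℓ = 2, three rankings are always tolerated and four are not.

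The archive-free RankDivCoEA already fails with three rankings, on a version of BILINEAR with additional bits that only break ties. Both lower bounds hold with overwhelming probability from uniform initialisation. They cover standard bit mutation with any rate Θ(1/n) and all population sizes from a sufficiently large constant to 2^(o(n)).

**Keywords:** Runtime analysis · Competitive coevolution · Archives · Lower bounds

## 1 Introduction

A competitive coevolutionary algorithm (CoEA) judges a solution by playing it against a few opponents. On an intransitive game, a poor choice of opponents can make the populations circle the optimum without approaching it.

Hevia Fajardo and Lehre [7] proposed to prevent this by keeping opponents that rank solutions in different ways. They gave two implementations: ATS-CoEA with the archive scheme DRAUS, and the archive-free RankDivCoEA. With population size λ, these optimise BILINEAR in O(λ⁴n) and O(λ³n) expected evaluations, respectively. Each player of BILINEAR has at most three rankings, and [7] leaves open what happens when there are many.

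An arbitrary hard game would be an uninformative answer, since it might defeat every algorithm. We therefore study arbitrarily small perturbations of BILINEAR, which preserve all its strict comparisons. An algorithm that ignored tiny payoff differences would not notice them. A ranking diversity mechanism does notice them, because it treats a disagreement about a tie like any other disagreement.

In Sections 4 and 5 we determine how many rankings DRAUS tolerates. Let K and ℓ be constants, and let

$$p:=1-(1-1/K)^{\ell}$$

be the probability that ℓ samples from an archive of size K include a given member. Suppose that tournaments are binary, p > 1/2, λ ≥ c log n, and mutation is sufficiently rare. Then, for a half-integral centre, the optimum of BILINEAR is reached in O(n) expected generations under every perturbation with at most K rankings (Theorem 2). In contrast, with constant tournament size k and p ≤ 1/k, there is a perturbation with K rankings that requires exponential time (Theorem 3). For k = 2 these conditions are complementary.

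In Section 6 we prove an exponential lower bound for RankDivCoEA on a game with two predator rankings and three prey rankings (Theorem 4). Here BILINEAR occupies a small constant fraction of the bits, and the other bits break ties. The diversity mechanism protects an irrelevant distinction among the prey, which slows them down during one quarter of each cycle. As a result, the cycle spirals away from the optimum. Theorem 2 applies to this game, so it also separates the two algorithms exponentially.

## 2 Related Work

**Diversity of Opponents.** The closest work is [7], whose runtime results are upper bounds. Its Lemma 1 gives a sufficient condition for k = ℓ = 2: each side of the optimum should hold more than a 1 − 1/√2 fraction of the archive. The same constant underlies our threshold, since 1/4 < 1 − 1/√2 < 1/3. It is also conjectured there that larger tournaments or competitions relax the requirements on the archive. Our threshold quantifies this for the competition size. Benford and Lehre [1,2] proved benefits of diverse opponents for estimation-of-distribution algorithms on other games.

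**Negative Results for CoEAs.** Lehre [11] introduced the pseudo-Boolean BILINEAR problem and proved exponential runtime above an error threshold for the mutation rate. Other negative results concern average fitness aggregation [6], the loss of an optimum after its discovery [8], and algorithms that retain only one individual [1]. Our bounds apply to large populations with worst-case aggregation, a diversity mechanism, and mutation rates admitted by [7]. We know of no earlier superpolynomial lower bound for either algorithm in this regime.

**Techniques.** Our upper bound uses the level-based theorem of Corus et al. [3]. Bounding lineages through reproductive rates, and summing exponential potentials over a population, follow Lehre [10] and Doerr [4]. The view of an adapting population as a travelling wave comes from population genetics; see Rouzine et al. [13].

## 3 Preliminaries

Predators x ∈ {0,1}ⁿ maximise a payoff g(x,y), and prey y ∈ {0,1}ⁿ minimise it. The populations at time t are P_t and Q_t, each of size λ. The *share* of a set is the fraction of the population that lies in it. We write ‖x‖ for the number of 1-bits and log for the binary logarithm.

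**Mutation Operator.** The operator chooses j with probability r₍ⱼ₎ and flips a uniformly random set of j bits. For a constant r > 0, we call it *r-local* if

$$r_{(0)}\ge r,\qquad r_{(1)}\ge r,\qquad \sum_j r_{(j)}2^j\le 1/r .$$

It is *local* if it is r-local for some constant r. Standard bit mutation with rate Θ(1/n) is local.

**Algorithmic Description.** We recall the algorithms of [7] from the predators' side. The prey are treated symmetrically. All samples are uniform and taken with replacement.

*ATS-CoEA with DRAUS* keeps a predator archive V and a prey archive W, both initially empty. At the start of generation t, it scans Q_t. It adds y to W if, for some x₁,x₂ ∈ P_t, no current member of W gives the same value of sign(g(x₁,·) − g(x₂,·)) as y. To create an offspring, it samples k predators from P_t and ℓ prey from W. It then mutates a sampled predator with the largest minimum payoff against these prey, breaking ties at random.

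*RankDivCoEA* creates each offspring as follows.

1. Sample x₁,x₂,x₃ from P_t and copies y₁,y₂ from Q_t.
2. While g(xᵢ,y₁) = g(xᵢ,y₂) for both i = 1,2, flip a random bit of y₁ or y₂.
3. Let sᵢ := sign(g(xᵢ,y₁) − g(xᵢ,y₂)).
4. If s₁ ≠ s₂, select x₁ when s₁ ≠ s₃ and x₂ otherwise. If s₁ = s₂, select whichever of x₁,x₂ has the larger minimum payoff against y₁,y₂, with ties going to x₁.
5. Mutate the selected predator.

**Problem Definition.** Let m = εn for a constant ε ∈ (0,1], and let α,β ∈ (0,1) be constants. The *positions* of x and y are

$$u(x):=\sum_{i\le m}x_i-\beta m,\qquad v(y):=\sum_{i\le m}y_i-\alpha m .$$

Up to an additive constant, B(x,y) := u(x)v(y) is BILINEAR on the first m bits, which we call *position bits*. We assume that the centre (βm, αm) is either *integral* or *half-integral*, the latter meaning that both coordinates lie in ℤ + 1/2. Distinct values of B then differ by at least 1/2.

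A pair (x,y) is an *optimum* of a game if x maximises its minimum payoff and y minimises its maximum payoff. Optimality for B depends only on the positions, and requires |u|,|v| ≤ 1/2. As in [7], an optimum is found when it belongs to P_t × Q_t.

**Definition 1.** For 0 < ζ ≤ 1/8, a game g is a *ζ-perturbation* if |g − B| ≤ ζ everywhere. The *ranking* of a prey y is the weak order of all predators by g(·,y). Predator rankings are defined symmetrically.

A perturbation preserves every strict inequality between values of B. In particular, each of its optima is an optimum of B. Our upper bound concerns finding an optimum of B. Our lower bounds exclude even getting close to one.

### 3.1 Level-Based Theorem

We use the following special case of Theorem 1 in [3].

**Theorem 1 ([3]).** *Let A₁,…,A_J partition a finite space, and write A_{≥j} for the union of A_j,…,A_J. Suppose each generation consists of λ independent samples from a distribution determined by the previous generation. Let z,δ ∈ (0,1] and γ₀ ∈ (0,1) be constants. Assume that, whenever j < J and A_{≥j} has share at least γ₀:*

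- *an offspring lies in A_{≥j+1} with probability at least z;*
- *this probability is at least (1+δ)γ if A_{≥j+1} has share at least γ, where 0 < γ ≤ γ₀.*

*If λ ≥ (4/(γ₀δ²)) ln(128J/(zδ²)), then A_J is reached in O(J) expected generations.*

## 4 How Many Rankings Can the Archive Tolerate?

DRAUS never stores two individuals with the same ranking. With at most K rankings, an archive therefore changes at most K times, and a tournament includes any given member with probability at least p. We first study the search between two changes. The main observation is that the worse of two predators loses whenever its own hardest archived opponent is sampled.

**Assumption 1.** The centre is half-integral, and g is a perturbation with at most K rankings for each player. We have k = 2, and K,ℓ ≥ 2 are constants. The operator is local and satisfies 2p·r₍₀₎ ≥ 1 + 2δ for a constant δ > 0. Finally, λ ≥ c log n for a sufficiently large constant c.

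**Lemma 1.** *Under Assumption 1 there is a time t₀ = O(n) with the following property. Freeze any non-empty archive W and start from any population. Then each of the following events has probability Ω(1) at time t₀.*

- *(a) There are predators at two different positions.*
- *(b) There is a predator with u > 0, provided W has a member with v > 0. The same holds with both inequalities reversed.*
- *(c) There is a predator at a prescribed position in {−1/2, 1/2}, provided W contains both signs of v.*

*Proof.* If W contains both signs, let d(x) := −min_{y∈W} B(x,y). Suppose d(x₁) < d(x₂) and the sample includes a prey attaining the minimum for x₂. The sampled minimum of B is then −d(x₂) for x₂ and at least −d(x₁) for x₁. Hence x₁ wins with probability at least p.

If all members of W have sign σ, let d(x) := max{0, −σu(x)}. In this case the smaller value of d always wins.

Partition the predators by decreasing d into O(n) sets, and call the last set the *target*. A set A_{≥j} of share γ is selected with probability at least γ² + 2pγ(1−γ). This expression increases with γ and is at least γ. For γ ≤ γ₀ := δ/(1+2δ), its product with r₍₀₎ is at least (1+δ)γ. Outside the target, changing u by −sign(u) strictly decreases d, and mutation does so with probability Ω(1). By Theorem 1 and Markov's inequality, the target is reached before some time t₀ = O(n) with probability at least 1/2.

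Next we show that it is retained with constant probability. Let X_t count the target individuals, and put Y_t := min{X_t, γ₀λ} and q := 1/(1+δ). Given the past, X_{t+1} is binomial with mean at least (1+δ)Y_t. Thus

$$\mathbb E[q^{Y_{t+1}}\mid P_t]\le e^{-\delta Y_t}+q^{\gamma_0\lambda}\le q^{Y_t}+q^{\gamma_0\lambda}.$$

Once the target has been reached, it is therefore empty at time t₀ − 1 with probability at most q + t₀q^{γ₀λ} = q + o(1).

If it is non-empty, each offspring is a copy of a target individual with probability Ω(1/λ). When W contains both signs, the target lies within {|u| = 1/2}. Each offspring then takes either prescribed position ±1/2 with probability Ω(1/λ). This proves (b) and (c).

For (a), condition on the first offspring and on the parent of the second. Mutation gives the second offspring two possible positions, each with probability Ω(1). At least one differs from the position of the first. ∎

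The lemma also holds for the prey, with the sign of v opposite to that of u in (b).

**Theorem 2.** *Under Assumption 1, from any initial populations, ATS-CoEA with DRAUS run on g finds an optimum of B in O(n) expected generations and O(λ²n) expected evaluations.*

*Proof.* Both archives are non-empty after the first update. Until one of them changes, the run agrees with a run with frozen archives, in which the two populations are independent. We show that within t₀ generations, with probability Ω(1), an archive changes or an optimum is found.

If both archives contain both signs, this follows from Lemma 1(c). Otherwise, consider the cyclic list of sides

$$v>0,\quad u>0,\quad v<0,\quad u<0 .$$

Some side is represented in the archives while its successor is not. By Lemma 1(a) and (b), with probability Ω(1) an individual appears on the missing side while the opposing population occupies two positions. It orders these positions differently from every member of its archive, so that archive changes.

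There are at most 2K changes, which gives O(n) expected generations. Each generation uses O(λ²) evaluations, since it suffices to evaluate all predator–prey pairs from the populations and archives. ∎

## 5 An Example Game with Exponential Runtime for the Archive

We now place K − 1 rankings on one side of the centre and a single ranking on the other. DRAUS collects the K − 1 rankings early in the run. The one opponent that could lead the predators to the optimum is then sampled too rarely.

Let m = n be even and α = β = 3/4. This covers both integral and half-integral centres. Define the *colour* col(x) := Σᵢ i·xᵢ mod (K−1). The *label* a(y) is col(y) if v(y) ≤ 0, and K − 1 otherwise. With ξ := ζ/(n+2K), put

$$g_K(x,y):=u(x)\,(v(y)-\xi)+\xi^2\big(2a(y)+\mathbf 1[\mathrm{col}(x)=a(y)]\big).$$

This is a ζ-perturbation. A prey with label a < K − 1 prefers smaller u and breaks ties in favour of colour a. A prey with label K − 1 prefers larger u. Hence there are K prey rankings. A predator orders prey by uv and then by label, so there are at most three predator rankings.

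**Theorem 3.** *Let k,ℓ,K ≥ 2 be constants with kp ≤ 1. Run ATS-CoEA with DRAUS on g_K with a local operator, uniform initialisation, and max{k,ℓ} ≤ λ ≤ 2^{o(n)}. With probability 1 − e^{−Ω(n)}, every predator in the first e^{Ω(n)} generations satisfies u(x) < −n/20.*

*Proof.* We first show that the archive fills up. Call a string *typical* if it has at most 0.6n ones, and at least n/(4K) zeros in each residue class of indices modulo K − 1. By Chernoff bounds, the fraction of atypical strings is e^{−Ω(n)}.

Each individual has at most k expected offspring, and mutation preserves the uniform distribution. By induction, the expected number of copies of any string in either population at time t is at most λkᵗ2⁻ⁿ. Hence, for a small constant c₁ > 0, all individuals up to time t₁ := ⌊c₁n⌋ are typical with probability 1 − e^{−Ω(n)}.

Fix a label a < K − 1 and a generation with typical populations. With probability at least 1 − λ!/λ^λ ≥ 1/2, two predator offspring have the same parent. With probability Ω(1), each of them flips a single zero, the first obtaining colour a and the second another colour. These offspring have equal positions, and only label a ranks the first strictly above the second. Independently, the first prey offspring has label a with probability Ω(1).

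Thus label a enters W with probability Ω(1) in each such generation, unless it is already there. With probability 1 − e^{−Ω(n)}, at time t₁ the archive contains all labels below K − 1 and all predators so far have been typical. Condition on this event.

From now on, a tournament includes label K − 1 with probability at most p ≤ 1/k. Otherwise its winner has the smallest position among the k candidates. Let F(x) := exp((‖x‖ − 0.6n)/5). For any k candidates,

$$\mathbb E[F(\text{winner})]\le\Big(1-\frac1k\Big)\min_i F(x_i)+\frac1k\max_i F(x_i)\le\frac1k\sum_i F(x_i).$$

So selection does not increase the expected value of F.

Now consider mutation. Exponential moments of a sum sampled without replacement are at most those with replacement [9, Theorem 4]. If ‖x‖ ≥ 0.6n, flipping j bits therefore multiplies F in expectation by at most (0.4e^{1/5} + 0.6e^{−1/5})ʲ ≤ 1. If ‖x‖ < 0.6n, the expected value of F after mutation is at most Σ r₍ⱼ₎2ʲ ≤ 1/r. Consequently, for t ≥ t₁,

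$$\mathbb E\Big[\sum_{x\in P_t}F(x)\Big]\le\lambda(1+t/r).$$

A predator with ‖x‖ ≥ 0.7n contributes at least e^{n/50} to this sum. Markov's inequality and a union bound over t ≤ e^{n/200} finish the proof. ∎

For k = ℓ = 2, three rankings give 2p = 10/9, so Theorem 2 applies whenever r₍₀₎ ≥ 0.91. Four rankings give 2p = 7/8, so Theorem 3 applies.

## 6 Defeating Diversity Without an Archive

For RankDivCoEA we let the populations keep cycling and control their speeds. In every quadrant, one population moves towards the centre and the other moves away. We use ties to slow the inward motion in one quadrant.

Let 1/ε be a large integer, m ≡ 2 (mod 4), n = m/ε and α = β = 3/4. Divide the last n − m bits into two equal parts. In this section, the *colour* col(x) is 0, 1, 2 or 3 according as the parities of these parts are (0,0), (1,1), (0,1) or (1,0). Define

$$g^*(x,y):=u(x)v(y)+\frac{\zeta}{15}\Big(4\,\mathrm{col}(y)+\pi_{x,y}(\mathrm{col}(x))\Big).$$

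Here π_{x,y} exchanges 0 and 1 if u(x) < 0, v(y) < 0 and col(y) = 0. Otherwise it is the identity.

This is a ζ-perturbation. A predator's ranking depends only on the sign of u. The prey have three rankings: one for v > 0, one for v < 0 with colour 0, and one for the remaining prey.

The additional bits alone cause no difficulty. On the unperturbed game B they do not affect selection. For small ε, the mutation operator induced on the position bits satisfies Assumption 2 of [7], so the bound O(λ³n) of [7, Theorem 2] applies when λ ≥ c log n.

### 6.1 Selection Probabilities

Call the two opponents obtained after step 2 the *test pair*. On g*, step 2 flips one bit if the two samples agree in position and colour, and does nothing otherwise. In particular, it changes a position with probability at most ε.

The signs in step 3 are non-zero, and they divide the population under selection into at most two *classes*:

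- A test pair with different positions separates positive from negative positions.
- A pair of predators with the same negative position and colours {0,1} is called *disputed*. It separates the prey with v < 0 and colour 0 from all other prey.
- Every other test pair gives all individuals the same sign.

A bit flip in step 2 never creates a disputed pair. We say that a pair *splits* the population if both classes are non-empty.

Given a *direction* σ ∈ {−1,1}, the *height* of an individual is σ times its position. The *tail at j* consists of the individuals of height at least j. A test pair *favours* the direction if, within the population, greater height always gives a strictly better worst-case payoff. The *rate* of an individual is λ times its selection probability.

**Lemma 2.** *Fix a test pair whose classes have shares f and 1 − f, where f ∈ [0,1].*

- *(a) Any set of share S is selected with probability at least S².*
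- *(b) Every rate is at most 2 − 2f(1−f).*
- *(c) If the pair favours the direction, a tail of share S is selected with probability at least S(2 − 2f(1−f) − S). If it also does not split the population, every individual outside this tail has rate at most 2(1−S).*

*Proof.* One of the first two samples is always selected, which gives (a).

Consider an individual in the class of share f. Let b be the share of the population that lies in its class and loses to it, counting ties, including itself, as one half. By step 4 its rate is 2(1−f)² + 2b. This gives (b), since b ≤ f, and also the last claim of (c).

If the tail has share S₁ in this class, that part is selected with probability 2S₁(1−f)² + 2S₁f − S₁². Adding the corresponding term for the other class gives S(2 − 2f(1−f)) − S₁² − (S−S₁)². This proves (c). ∎

### 6.2 Speed of the Populations

Fix an r-local operator. Define constants c₀, κ, γ > 0, depending only on r, by

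$$c_0:=r^3/20,\qquad \kappa:=c_0/10,\qquad 2^{1-\gamma}:=2-c_0^3/2 .$$

Further, let

$$\Lambda:=\log(1/\varepsilon),\quad s:=\eta:=1/\Lambda,\quad L:=\lceil\Lambda^3\log\lambda\rceil,\quad D:=\lceil\Lambda\log\lambda\rceil .$$

We use s as a speed and η as a threshold for shares.

In Lemmas 3–6, O(·) and o(·) refer to ε → 0 with r fixed. They are uniform over λ ≥ λ₀, where λ₀ is a sufficiently large constant depending on r and ε, and over m ≥ 1000L. For example, D = o(sL). Note that mutation touches a position bit with probability at most ε/r.

We divide the run into *blocks* of L generations and number the times in a block 0,…,L.

**Definition 2.** Fix a population and a direction. Let zᵢ be the greatest height whose tail has share at least η at time i. Generation i is

- *unanimous* if every possible test pair favours the direction;
- *forward* if, with probability at least (1+κ)/2, the test pair favours the direction and does not split the population;
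- *steady* if it is forward and the share below zᵢ is at most η.

By Lemma 2, a tail of share S is selected with probability at least

$$S(3/2-S)\ \text{ if unanimous},\qquad S+\kappa S(1-S)\ \text{ if forward}. \tag{1}$$

In a steady generation, a share of at least 1 − 2η has height exactly zᵢ. Moreover, each individual below zᵢ has rate at most 2η + 1 − κ ≤ 1 − κ/2.

The next lemma collects the probabilistic estimates. The arguments within a block will then be deterministic.

**Lemma 3.** *From any starting populations, with probability at least 1 − 1/λ, the following hold for both populations, both directions, and all 0 ≤ t < t′ ≤ L.*

- **(A1)** *In each generation, the new share of every tail and of every set of colours is within ε² of its conditional expectation.*
- **(A2)** *Let ρᵢ ≤ 2 be the largest rate at time i. Between t and t′, every lineage flips at most s·Σ_{t≤i<t′} log ρᵢ + o(sL) position bits.*
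- **(A3)** *Suppose [t,t′) contains a steady generations and a′ others, with (1−κ/2)^a·2^{a′} < λ⁻⁴. Then every individual at time t′ has an ancestor of height at least zᵢ in some steady generation i ∈ [t,t′).*
- **(A4)** *Let j be within L of a height occupied at time 0. There are no D consecutive generations in all of which the tail at j is non-empty, has share below η, and has expected growth factor at least 1 + κ/4.*

*Proof.* **(A1).** Offspring are conditionally independent. Hoeffding's inequality [9] for colours, and the Dvoretzky–Kiefer–Wolfowitz inequality [5,12] for all tails simultaneously, bound the failure probability by O(L·exp(−2λε⁴)).

**(A2).** Put w := 1/(εΛ). If one mutation flips H position bits, comparison with sampling with replacement gives

$$\mathbb E[w^H]\le\sum_j r_{(j)}(1+1/\Lambda)^j\le 1+\frac1{r\Lambda}.$$

Give an individual weight w^N, where N counts the position-bit flips on its lineage since t. The total weight, divided by the product of ρᵢ(1 + 1/(rΛ)) over the elapsed generations, is a supermartingale starting at λ. At time t′ it is at most λ⁴, except with probability λ⁻³. In that case every lineage satisfies

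$$N(\Lambda-\log\Lambda)\le\sum_i\log\rho_i+O(L/\Lambda)+4\log\lambda ,$$

which gives (A2).

**(A3).** Count the individuals whose ancestors were below zᵢ in all steady generations since t. Divide this count by 1 − κ/2 for every steady generation and by 2 for every other generation. The result is again a supermartingale starting at λ. If it ends at most at λ⁴ and the hypothesis of (A3) holds, the count is below one.

**(A4).** Let h(0) := 0 and h(X) := X^{−ϑ} for X ≥ 1, where ϑ ∈ (0,1) is chosen below. In a generation of the stated kind, let X be the size of the tail. Its next size X′ is binomial with mean μ ≥ (1+κ/4)X. For j ≥ 1 we have 1/j ≤ 1/(j+1) + 3/((j+1)(j+2)). Jensen's inequality therefore gives

$$\mathbb E[h(X')]\le(1/\mu+3/\mu^2)^{\vartheta}.$$

If μ ≥ μ₀ := 24/κ, this is at most ((1+κ/8)/(1+κ/4))^ϑ·h(X). If μ < μ₀, then X < μ₀ and Pr[X′ = 0] ≥ e^{−2μ₀}. In this case E[h(X′)] ≤ (1 − e^{−2μ₀})·μ₀^ϑ·h(X).

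For small ϑ, both factors are at most 1 − c′, where c′ > 0 depends only on r. Since 1/λ ≤ h ≤ 1 on non-empty tails, D such generations in a row have probability at most λ(1−c′)^{D−1} ≤ λ⁻⁴.

There are O(L²) intervals, and O(λL²) choices of height and starting time in (A4). A union bound completes the proof. ∎

We call a block *good* if (A1)–(A4) hold. In a good block,

$$\text{every colour has share at least }c_0\text{ in both populations from time 2 on.} \tag{2}$$

Indeed, whatever the parent, mutation produces each of the colour sets {0,1} and {2,3} with probability at least 2r/3. From time 1 on, both sets have share at least r/2, and are selected with probability at least r²/4. From either set, mutation produces each colour of the other set with probability at least r/3. Finally, r³/12 − ε² ≥ c₀.

We next show that a population under directed selection spends most of its time concentrated at one position.

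**Lemma 4.** *In a good block, suppose every generation in [t,t′) is forward or unanimous, and at most ν are not forward. Then zᵢ is non-decreasing on [t,t′], and all but O((ν + sL) log Λ) of these generations are steady.*

*Proof.* By (1), a tail of share at least η is selected with probability at least (1+κ/2)η. Mutation and sampling reduce its share by O(ε) = o(η). Hence zᵢ is non-decreasing. Similarly, tails of share below η have expected growth factor at least 1 + κ/4.

We claim that zᵢ changes O(sL) times. This is clear if t′ − t ≤ D. Otherwise, let j be the smallest value of the maximum height during [t,t+D]. The tail at j is non-empty throughout that period. By (A2), j is within L of an initial height, so (A4) gives z_{t+D} ≥ j. Applying (A2) from a time at which the maximum equals j shows that all later heights are at most j + O(sL). This proves the claim.

By (1) and (A1), O(log(1/η)) consecutive forward generations raise any tail share from η to at least 1 − η. Further forward generations keep it there. Thus a non-steady generation lies at most O(log Λ) generations after time t, a change of zᵢ, or a non-forward generation. ∎

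Property (A2) bounds the speed by about s. The following lemma shows that this speed is attained, even by the lowest individual, when selection has nearly full strength.

**Lemma 5.** *In Lemma 4, let ν = O(sL log Λ). Let dᵢ be the maximum of 0 and the lowest height at time i, and assume z_t > 0 and d_t ≤ m/9. Suppose that, in all but o(L) generations of [t,t′), every tail of share S ≤ η is selected with probability at least (2 − o(1))S. Then*

$$d_{t'}\ge d_t+s(t'-t)-o(sL).$$

*Proof.* Put M := ⌈L/√Λ⌉. If t′ − t ≤ M, the claim follows from (A2), so assume otherwise.

Let zᵢ ≥ j, where 0 < j ≤ m/8. An individual of height j has at least m/8 bits whose flip increases its height. So the tail at j + 1 has share at least ηrε/8 − ε² ≥ ηrε/16 at time i + 1.

From this size on, losses from mutation and sampling are an o(1) fraction of the share. Until it reaches η, the share grows by a factor of at least 2 − o(1) in each non-exceptional generation. By (1), it does not shrink in the others. Each unit of height therefore takes at most (1+o(1))Λ non-exceptional generations. Since z_t ≥ d_t and d_t + L ≤ m/8,

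$$z_{t'-M}\ge d_t+s(t'-t)-o(sL).$$

By Lemma 4, only O(sL log²Λ) = o(M) generations are not steady. As M ≥ Λ^{5/2} log λ, property (A3) applies to [t′−M, t′). Every individual at time t′ thus has an ancestor in this interval of height at least z_{t′−M}. By (A2), its lineage has since lost at most sM + o(sL) = o(sL) in height. ∎

### 6.3 Runtime Analysis

The *distance* of a population is zero if it contains positions of both signs. Otherwise it is the smallest absolute position. Let Φ be the sum of the two distances, each weighted according to its side:

| Side | u < 0 | v > 0 | u > 0 | v < 0 |
|---|---|---|---|---|
| Weight | 1 | 1 + γ/4 | 1 + γ/2 | 1 + 3γ/4 |

The predators are driven outward when uv > 0, and the prey when uv < 0. In three quadrants, the outward population's weight exceeds the inward population's weight by γ/4.

The exception is the *slow quadrant* u < 0, v < 0. There, disputed pairs will reduce the inward speed of the prey to at most (1−γ)s. This is enough, because

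$$(1-\gamma)(1+3\gamma/4)\le 1-\gamma/4. \tag{3}$$

**Lemma 6.** *If a good block starts with m/20 ≤ Φ ≤ m/10, then Φ increases by at least γsL/8 over the block.*

*Proof.* We first establish the slowdown. Suppose that, at a time i ≥ 2, a share of at least 1 − 2η of the predators occupies one negative position. Suppose also that a share of at least 1 − η of the prey has v < 0. By (2), the test pair is disputed with probability at least 2(c₀−2η)² ≥ c₀². Its classes satisfy f(1−f) ≥ c₀/4. Lemma 2(b) then shows that

$$\text{every prey has rate at most }2-c_0^3/2=2^{1-\gamma}. \tag{4}$$

At time 0, one population has distance at least m/80. Call it the *far* population, and call the other the *near* population. By (A2), the far population stays on one side throughout the block, even after a flip in step 2. All its test pairs therefore favour the same direction for the near population. We measure the near population's heights in this direction, so all its generations are unanimous.

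Conversely, the form B = uv shows how the near population acts on the far one. A test pair with two negative heights favours moving outward. A pair with at least one positive height favours moving inward. The far population can be split only if it consists of prey with v < 0 and the pair is disputed. In that case both members of the pair have positive height.

Let t₁ be the first time at which the near population's positive heights have share at least η. Put t₁ := L if there is no such time. We consider two phases, either of which may be empty.

*Phase 1: from 0 to t₁.* A test pair from the near population has two negative heights with probability at least 1 − 2η − ε. Hence every generation is forward for the far population in the outward direction, and its tails of share S ≤ η are selected with probability at least (2 − o(1))S. By Lemma 5, its distance grows by at least st₁ − o(sL).

By (A2), the near population's distance on the side of negative heights falls by at most st₁ + o(sL). If this phase is in the slow quadrant, the far population consists of the predators. Lemma 4 then shows that (4) holds in all but o(L) generations. The loss is therefore at most (1−γ)st₁ + o(sL).

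*Phase 2: from t₁ to L.* Let S be the share of positive heights in the near population. By (1) and (A1), its next value is at least S(3/2−S) − O(ε). Hence S reaches 0.4 within O(log Λ) generations and remains at least 0.4.

After this point, and from time 2 on, consider the far population in the inward direction. By (2), the probability that a test pair splits it or fails to favour this direction is at most

$$(1-S)^2+\tfrac12\min\{S,1-c_0\}^2+\varepsilon\ \le\ \tfrac12-\tfrac{c_0}{10}+\varepsilon\ \le\ \tfrac{1-\kappa}2 .$$

For 0.4 ≤ S ≤ 1 − c₀, the first inequality follows from 2(1−S)² + S² = 1 − (3S−1)(1−S). For larger S, the left side decreases. These generations are thus forward. By Lemma 4, the far population is steady in all but O(sL log Λ) generations of the phase.

When the far population is steady at a time i ≥ 2, its test pair has different positions with probability at most 4η + ε. It is disputed with probability at most (1−c₀)²/2. The sum is at most (1−κ)/2, so the generation is forward for the near population. A second application of Lemma 4 shows that the near population is steady in all but O(sL log²Λ) = o(L) generations.

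In those steady generations zᵢ ≥ z_{t₁} > 0, so negative heights have share at most η. For every test pair, all near individuals of positive height belong to one class. Hence f(1−f) ≤ η. By Lemma 2(c), a tail of share S′ ≤ η is selected with probability at least (2−3η)S′.

We also have d_{t₁} ≤ m/10. For t₁ = 0 this follows from Φ ≤ m/10. For t₁ > 0, the positive share at time t₁ is at most 2η + O(ε), so d_{t₁} = 0. Lemma 5 now shows that the near population's distance on the side of positive heights grows by at least s(L−t₁) − o(sL).

By (A2), the far population's distance falls by at most s(L−t₁) + o(sL). If this phase is in the slow quadrant, the near population consists of the predators, and (4) holds whenever they are steady at a time i ≥ 2. The loss is then at most (1−γ)s(L−t₁) + o(sL).

By the choice of weights and (3), a phase of length τ increases Φ by at least γsτ/4 − o(sL). Adding the two phases proves the lemma for sufficiently small ε. ∎

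It remains to account for blocks that are not good. Asymptotic notation now refers to n → ∞ again.

**Theorem 4.** *For every r > 0 and every sufficiently large constant integer 1/ε, there is a constant λ₀ with the following property. Run RankDivCoEA on g\* with any r-local operator, uniform initialisation, and λ₀ ≤ λ ≤ 2^{o(n)}. With probability 1 − e^{−Ω(n)}, throughout the first e^{Ω(n)} generations, every pair (x,y) ∈ P_t × Q_t satisfies*

$$\max\{|u(x)|,|v(y)|\}\ge \varepsilon n/100 .$$

*Proof.* Since L = o(n), Lemmas 3–6 apply for large n. Put θ := (ln λ)/(8L), which is bounded below by a positive constant.

Let Z be the largest number of position-bit flips on any lineage during a block. Weights are at most 2, so Φ never falls more than 4Z below its value at the start of the block. The proof of (A2) gives E[w^Z] ≤ 2λ·3^L ≤ 4^L. As w ≥ 16, Jensen's inequality yields E[e^{8θZ}] ≤ λ^{1/2}. By Cauchy–Schwarz and Lemma 3,

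$$\mathbb E[e^{4\theta Z}]\le\lambda^{1/4},\qquad \mathbb E[e^{4\theta Z}\,\mathbf 1_{\text{not good}}]\le\lambda^{-1/4}. \tag{5}$$

Let Φ and Φ′ be the values at the start and end of a block, and condition on the starting populations. If m/20 ≤ Φ ≤ m/10, Lemma 6 and (5) give

$$\mathbb E[e^{-\theta\Phi'}]\le\big(\lambda^{-\gamma s/64}+\lambda^{-1/4}\big)e^{-\theta\Phi}\le e^{-\theta\Phi},$$

provided λ₀ is large enough. If Φ > m/10, then (5) gives E[e^{−θΦ′}] ≤ λ^{1/4}e^{−θm/10}.

Initial positions are concentrated around −m/4. Thus Φ > m/10 initially with probability 1 − e^{−Ω(n)}. Condition on this, and stop at the first block boundary with Φ < m/20. After b blocks, the stopped process satisfies E[e^{−θΦ}] ≤ (b+1)λ^{1/4}e^{−θm/10}. The probability of having stopped is therefore at most (b+1)λ^{1/4}e^{−θm/20}.

By (5), the probability that 4Z > m/100 in one of these blocks is at most bλ^{1/4}e^{−θm/100}. For b = ⌊e^{θm/200}⌋, both probabilities are e^{−Ω(n)}. Outside these events, Φ ≥ m/25 in every generation. At least one of the two distances is then at least m/100. ∎

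The lower bounds also extend to games with exponentially many rankings. In the runs described by Theorems 3 and 4, no pair with |u|,|v| ≤ 1/2 is evaluated. On those pairs we may replace the payoff by B(x,y) + ζ·**1**[x = y]. Each player then has 2^{Ω(n)} rankings, and both conclusions remain valid.

## 7 Conclusions

The guarantees of [7] do not extend to all intransitive games with many rankings, or even to all perturbations of BILINEAR with four rankings. For DRAUS with binary tournaments and sufficiently rare mutation, the limit is exactly K < 1/(1 − 2^{−1/ℓ}). About K ln 2 opponents per tournament are thus necessary and sufficient on this class. For RankDivCoEA, three rankings can force exponential time on a game where the archive reaches the optimum of BILINEAR in O(n) expected generations.

Three questions remain. We have not matched Theorem 3 with an upper bound for k > 2. Theorem 4 uses bits that only break ties, and we do not know whether it holds with m = n. We also do not know whether two rankings per player suffice to defeat RankDivCoEA.
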